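# Sharp Penalty Growth for the Penalization-Gradient Algorithm for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the variational inequality governed by a $1/L$-inverse strongly monotone operator $A$ over the set $C$ of minimizers of a convex function $\Psi$ on a Hilbert space, together with the iteration $x_k=(I+\lambda_k\beta_k\partial\Psi)^{-1}(x_{k-1}-\lambda_kAx_{k-1})$. Assume that a solution exists, that $\beta_k\to+\infty$, and that the steps are nonsummable with $\sup\lambda_k<2/L$. We prove weak convergence under a condition on Moreau envelopes which is strictly weaker than both the condition of Moudafi and Al-Shemas and that of Attouch and Czarnecki. Suppose moreover that $\inf\lambda_k>0$ or that $(\beta_k)$ is nondecreasing. For $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$, the known requirement $\sum\lambda_k/\beta_k<+\infty$ then becomes $\sum\lambda_k/\beta_k^2<+\infty$. The latter is necessary for convergence with every such $A$, provided that some supporting hyperplane meets $C$ in more than one point. It is also sufficient for piecewise linear-quadratic penalties in finite dimension, and for the quadratic penalty of finitely many convex constraints which have Lipschitz gradients and admit Lagrange multipliers.

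## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\Psi:H\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous with $\min\Psi=0$, and $C=\operatorname{argmin}\Psi$. We look for $\bar x\in C$ with

$$\langle A\bar x,y-\bar x\rangle\ge0\quad\forall y\in C,\tag{1.1}$$

that is, $-A\bar x\in N_C(\bar x)$. The solution set is denoted by $S$. The operator $A:H\to H$ is inverse strongly monotone:

$$\langle Ax-Ay,x-y\rangle\ge\frac1L\|Ax-Ay\|^2\quad\forall x,y\in H.\tag{1.2}$$

Moudafi and Al-Shemas [1] studied the penalization-gradient algorithm

$$x_k=\operatorname{prox}_{\lambda_k\beta_k\Psi}(x_{k-1}-\lambda_kAx_{k-1}).\tag{1.3}$$

Put $\delta_k(x,a)=\|x-\operatorname{prox}_{\lambda_k\beta_k\Psi}(x-\lambda_ka)\|$. Their main theorem gives weak convergence to a solution when $S\ne\emptyset$, $\beta_k\to+\infty$, $\lambda_k\in\,]\varepsilon,2/L-\varepsilon[$ and

$$\sum_k\delta_k(\bar x,A\bar x)<+\infty\quad\forall\bar x\in S.\tag{1.4}$$

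Most other work on penalty schemes relies on the condition of Attouch and Czarnecki [2, 3],

$$\sum_k\lambda_k\beta_k\Big[\Psi^*\Big(\frac p{\beta_k}\Big)-\sigma_C\Big(\frac p{\beta_k}\Big)\Big]<+\infty\quad\text{for all normal vectors }p\text{ to }C,\tag{1.5}$$

or on its version with the Fitzpatrick function. Here $\Psi^*$ is the conjugate of $\Psi$ and $\sigma_C$ is the support function of $C$. For a scheme containing (1.3), Banert and Boţ [4] obtain ergodic convergence when $(\lambda_k)\in\ell^2\setminus\ell^1$. Czarnecki, Noun and Peypouquet [5] obtain weak convergence when $A$ is a gradient, under further assumptions such as inf-compactness or a bound on $\beta_{k+1}-\beta_k$. Conditions of the same type underlie the continuous theory in [6] and the recent diagonal methods in [7, 8]. Without them, one can show in finite dimension that the iterates of related minimization methods approach a bounded solution set [9], but this does not imply that they converge.

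For $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$, both (1.4) and (1.5) amount to $\sum\lambda_k/\beta_k<+\infty$. We will see that this is not the true threshold. The penalized iterates lie at a distance of order $1/\beta_k$ from $C$, but this displacement is normal to $C$, and only its square accumulates. Theorem 2.1 turns this observation into a criterion for arbitrary $\Psi$, which contains the two conditions above and allows vanishing steps. Proposition 2.4 and Theorem 3.2 give converses for two classes of penalties. The idea of comparing a trajectory with a reference path is borrowed from Attouch and Cominetti [10], who use a path of exact minimizers of finite length. Our reference sequence need have neither property.

The parameters will always satisfy, for some $\varepsilon>0$,

$$0<\beta_k\to+\infty,\qquad0<\lambda_k\le\frac2L-\varepsilon,\qquad\sum_k\lambda_k=+\infty.\tag{1.6}$$

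We call them *regular* if, in addition, $\inf\lambda_k>0$ or $(\beta_k)$ is nondecreasing. We write $t^\pm=\max\{\pm t,0\}$, and

$$\Gamma(y,p)=\Psi(y)+\Psi^*(p)-\langle p,y\rangle\ge0.$$

This gap vanishes exactly when $p\in\partial\Psi(y)$. Given $a\in H$, set

$$f_k=\lambda_k\big(\beta_k\Psi+\langle a,\cdot\rangle\big),\qquad M_k(x)=\min_{y\in H}\Big\{f_k(y)+\frac12\|y-x\|^2\Big\}.$$

The Moreau envelope $M_k$ is convex, its gradient $I-\operatorname{prox}_{f_k}$ is nonexpansive, and $\operatorname{prox}_{f_k}(x)=\operatorname{prox}_{\lambda_k\beta_k\Psi}(x-\lambda_ka)$. Our criterion uses the finite nonnegative quantity

$$\omega_k(u,v)=\sup_{\|h\|\le1}\big\{M_k(u)-M_k(u+h)+\langle u-v,h\rangle\big\}.\tag{1.7}$$

In particular, $\omega_k(u,u)$ is the largest decrease of $M_k$ within distance one of $u$.

We need three lemmas. The first two are classical; for the second, see [11, Lemmas 5.31 and 2.47].

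**Lemma 1.1.** *Assume (1.2), and let $\bar x\in S$ and $a=A\bar x$. Then $S=\{x\in C:Ax=a,\ \langle a,x-\bar x\rangle\le0\}$.*

*Proof.* If $x\in S$, adding the two variational inequalities gives $\langle Ax-a,x-\bar x\rangle\le0$. Hence $Ax=a$, and then $\langle a,\bar x-x\rangle\ge0$. Conversely, any $x$ in the right-hand set satisfies $\langle Ax,y-x\rangle\ge\langle a,y-\bar x\rangle\ge0$ for $y\in C$. □

**Lemma 1.2.** (i) *If nonnegative sequences satisfy $D_k\le(1+\xi_k)D_{k-1}+\eta_k$ with $\sum(\xi_k+\eta_k)<+\infty$, then $(D_k)$ converges.*

(ii) (Opial) *Let $S\neq\emptyset$. If $\lim\|y_n-x\|$ exists for every $x\in S$ and all weak cluster points of $(y_n)$ lie in $S$, then $(y_n)$ converges weakly to a point of $S$.*

**Lemma 1.3.** *For all $u,v,y\in H$,*

$$\omega_k(u,v)\le\|v-\operatorname{prox}_{f_k}(u)\|,\tag{1.8}$$

$$\omega_k(u,v)\le\|u-v\|+\frac12\|y-u\|^2+\lambda_k\beta_k\Gamma(y,-a/\beta_k).\tag{1.9}$$

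*Proof.* The first bound follows from $M_k(u)-M_k(u+h)\le-\langle\nabla M_k(u),h\rangle$. For the second, use $M_k(u)\le f_k(y)+\frac12\|y-u\|^2$ and $M_k(u+h)\ge\inf f_k=-\lambda_k\beta_k\Psi^*(-a/\beta_k)$. □

## 2. Main Results

### 2.1. Weak Convergence

**Theorem 2.1.** *Assume (1.2), (1.6) and $S\ne\emptyset$, and define $\omega_k$ with the common value $a$ of $A$ on $S$. Suppose that each $\bar x\in S$ is the strong limit of a sequence $(z_k)$ such that*

$$\sum_k\Big(\lambda_k\|z_{k-1}-\bar x\|^2+\omega_k(z_{k-1},z_k)\Big)<+\infty.\tag{2.1}$$

*This holds in particular if $\sum_k\omega_k(\bar x,\bar x)<+\infty$ for all $\bar x\in S$. Then every sequence generated by (1.3) converges weakly to a solution of (1.1), and $\Psi(x_k)\to0$.*

*Proof.* Fix $\bar x\in S$. Put $u_k=Ax_{k-1}-a$ and $w_k=x_{k-1}-\lambda_ku_k$, so that $x_k=\operatorname{prox}_{f_k}(w_k)$. By (1.2) and (1.6), for every $z\in H$,

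$$\|w_k-z\|^2\le\|x_{k-1}-z\|^2-\varepsilon\lambda_k\|u_k\|^2+2\lambda_k\|u_k\|\,\|z-\bar x\|.\tag{2.2}$$

*Step 1: $\lim\|x_k-\bar x\|$ exists.* Let $E$ be convex with nonexpansive gradient, and let $w'=w-\nabla E(w)$. The descent lemma and convexity give

$$E(z)\ge E(w)+\langle\nabla E(w),z-w\rangle\ge E(w')+\tfrac12\|\nabla E(w)\|^2+\langle\nabla E(w),z-w\rangle,$$

and therefore

$$\|w'-z\|^2\le\|w-z\|^2+2\big(E(z)-E(w')\big).$$

Apply this with $E=M_k-\langle z_{k-1}-z_k,\cdot\rangle$, $w=w_k$ and $z=z_{k-1}$. Then $w'-z=x_k-z_k$, and $E(z)-E(w')$ is the expression in braces in (1.7) for $(u,v,h)=(z_{k-1},z_k,x_k-z_k)$. That expression is concave in $h$ and vanishes at $h=0$. It is thus at most $\omega_k\max\{1,\|h\|\}$, where $\omega_k=\omega_k(z_{k-1},z_k)$. With $D_k=\|x_k-z_k\|^2$, inequality (2.2) now yields

$$D_k\le D_{k-1}+\frac{\lambda_k}\varepsilon\|z_{k-1}-\bar x\|^2+2\omega_k(1+D_k).$$

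For large $k$ we have $\omega_k\le1/4$, so $(1-2\omega_k)^{-1}\le1+4\omega_k$. By (2.1) and Lemma 1.2(i), $(D_k)$ converges. Since $z_k\to\bar x$, the sequence $\|x_k-\bar x\|$ converges too. In particular, $K=\sup_k\|Ax_k\|$ is finite.

*Step 2: indices with a small residual occur frequently.* Set $\Delta_k=\beta_k\Psi(x_k)+\langle a,x_k-\bar x\rangle$. Along a subsequence on which $\Delta_k$ is bounded above, $\Psi(x_k)\to0$. The weak cluster points $x^*$ of such a subsequence therefore lie in $C$ and satisfy $\langle a,x^*-\bar x\rangle\ge0$. It follows that $\Delta_k^-\to0$.

Since $w_k-x_k\in\partial f_k(x_k)$,

$$2\lambda_k\Delta_k\le2\langle w_k-x_k,x_k-\bar x\rangle=\|w_k-\bar x\|^2-\|w_k-x_k\|^2-\|x_k-\bar x\|^2.$$

Let $R_k=\varepsilon\|u_k\|^2+2|\Delta_k|$. Using (2.2) with $z=\bar x$, we get

$$\lambda_kR_k+\|w_k-x_k\|^2\le\|x_{k-1}-\bar x\|^2-\|x_k-\bar x\|^2+4\lambda_k\Delta_k^-.\tag{2.3}$$

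The right-hand side tends to zero. Hence $\lambda_ku_k\to0$ and $w_k-x_k\to0$, so that

$$\|x_k-x_{k-1}\|\to0.\tag{2.4}$$

Let $N(n)$ be the first index with $\sum_{k=n}^{N(n)}\lambda_k\ge1$. This sum is at most $1+2/L$, so summing (2.3) shows that $\Sigma_n=\sum_{k=n}^{N(n)}\lambda_kR_k\to0$. Put $\eta_n=\min\{1,\sqrt{\Sigma_n}+1/n\}$, and let $N'$ be the first index with $\sum_{k=n}^{N'}\lambda_k\ge\eta_n$. Choose $j(n)$ minimizing $R_k$ over $n\le k\le N'$. Then

$$n\le j(n)\le N(n),\qquad R_{j(n)}\le\frac{\Sigma_n}{\eta_n}\to0,\qquad\sum_{k=n}^{j(n)-1}\lambda_k<\eta_n\to0.\tag{2.5}$$

*Step 3: $(x_{j(n)})$ converges weakly to a solution.* By (2.4) and (2.5), $Ax_{j(n)}\to a$, $\Delta_{j(n)}\to0$ and $\Psi(x_{j(n)})\to0$. Any weak cluster point $x^*$ of $(x_{j(n)})$ thus lies in $C$ and satisfies $\langle a,x^*-\bar x\rangle\le0$. Along the corresponding subsequence,

$$\frac1L\|Ax_{j(n)}-Ax^*\|^2\le\langle Ax_{j(n)}-Ax^*,x_{j(n)}-x^*\rangle\to0,$$

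so $Ax^*=a$. Lemma 1.1 gives $x^*\in S$. Step 1 applies to every solution, so Lemma 1.2(ii) shows that $x_{j(n)}\rightharpoonup x^*$ for a single $x^*\in S$.

*Step 4: $\Psi(x_k)\to0$.* For $k\ge2$, the subgradient inequality for (1.3) gives

$$\lambda_k\beta_k\big(\Psi(x_k)-\Psi(x_{k-1})\big)\le\langle x_{k-1}-x_k-\lambda_kAx_{k-1},x_k-x_{k-1}\rangle\le\frac{\lambda_k^2K^2}4.$$

Given a large $k$, let $n$ be the largest index with $\sum_{i=n}^k\lambda_i\ge1$. Then $n\le j(n)\le k$ and $\sum_{i=n+1}^k\lambda_i<1$. Hence

$$\Psi(x_k)\le\Psi(x_{j(n)})+\frac{K^2}{4\inf_{i>n}\beta_i}.$$

The right-hand side tends to zero, because $n\to+\infty$ with $k$.

*Step 5: the whole sequence converges.* Let $\tilde x$ be a weak cluster point of $(x_n)$. By Step 4, $\tilde x\in C$. So $\tilde x$ is fixed by each $\operatorname{prox}_{\lambda_k\beta_k\Psi}$, and $\|x_k-\tilde x\|\le\|x_{k-1}-\tilde x\|+K\lambda_k$. Together with (2.4) and (2.5), this gives

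$$\|x_{j(n)}-\tilde x\|\le\|x_n-\tilde x\|+o(1).$$

Let $l=\lim\|x_k-x^*\|^2$. Expanding around $x^*$, we see that $\|x_{j(n)}-\tilde x\|^2\to l+\|x^*-\tilde x\|^2$. Along a subsequence with $x_n\rightharpoonup\tilde x$, the same expansion gives $\|x_n-\tilde x\|^2\to l-\|x^*-\tilde x\|^2$. Therefore $\tilde x=x^*$. □

*Remark 2.2.* (i) By (1.8), $\omega_k(\bar x,\bar x)\le\delta_k(\bar x,a)$. So Theorem 2.1 contains [1, Theorem 2.1].

(ii) By (1.9) with $y=u=v=\bar x$, the number $\omega_k(\bar x,\bar x)$ is at most the general term of (1.5) for $p=-a$. Thus (1.5) implies (2.1). For algorithm (1.3), it therefore gives non-ergodic convergence with no assumption on the parameters beyond (1.6).

(iii) The Fitzpatrick conditions of [4, 8], written for $\partial\Psi$, require at least that $\sum\lambda_k\beta_k\mathcal G(\bar x,p/\beta_k)<+\infty$ for $\bar x\in S$ and $p\in N_C(\bar x)$, where $\mathcal G(x,u)=\sup\{\langle x-y,v-u\rangle:v\in\partial\Psi(y)\}$. This also implies (2.1), because $\Gamma(\bar x,u)\le\mathcal G(\bar x,2u)$. To see the latter, let $y$ maximize $\langle u,\cdot-\bar x\rangle-\Psi-\frac\eta2\|\cdot-\bar x\|^2$. Taking $v=u-\eta(y-\bar x)$ shows that $\mathcal G(\bar x,2u)\ge\langle u,y-\bar x\rangle$, which is at least the maximum value. Now let $\eta\downarrow0$.

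(iv) All three implications are strict. Take $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$, $a\neq0$ and $\lambda_k=\lambda$. Then $\delta_k(\bar x,a)=\lambda\|a\|/(1+\lambda\beta_k)$, and the general term of (1.5) is $\lambda\|p\|^2/(2\beta_k)$. In contrast, (1.9) with $y=\bar x-a/\beta_k$ gives $\omega_k(\bar x,\bar x)\le\|a\|^2/(2\beta_k^2)$.

The following form of the theorem is convenient in applications.

**Corollary 2.3.** *Assume (1.2), $S\ne\emptyset$ and regular parameters. Suppose that for each $\bar x\in S$ there are $d\in H$, $\theta>0$ and $k_0$ such that the points $y_k=\bar x+\beta_k^{-\theta}d$ satisfy*

$$\sum_{k\ge k_0}\lambda_k\Big(\|y_k-\bar x\|^2+\beta_k\Gamma(y_k,-a/\beta_k)\Big)<+\infty.$$

*Then the conclusions of Theorem 2.1 hold. This is the case if, for some $\alpha\in[0,1]$, we have $\sum\lambda_k\beta_k^{-1-\alpha}<+\infty$ and each $\bar x\in S$ admits $d\in H$ with*

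$$\Gamma(\bar x+td,-ta)=O(t^{2+\alpha})\quad\text{as }t\downarrow0.\tag{2.6}$$

*Proof.* If $\inf\lambda_k>0$, take $z_k=\bar x$ and use (1.9) with $y=y_k$. If $(\beta_k)$ is nondecreasing, take $z_{k-1}=y_k$, use (1.9) with $y=u=y_k$, and note that $\sum\|y_k-y_{k+1}\|=\beta_1^{-\theta}\|d\|$. In both cases (2.1) holds. The last assertion is the case $\theta=1$. □

### 2.2. Necessity of Square Summability

Fix $L$ and the parameters. We say that the algorithm is *convergent for $\Psi$* if $(x_k)$ converges weakly to a point of $S$ for every $x_0$ and every $A$ satisfying (1.2) with $S\ne\emptyset$. Recall that (1.2) holds for the gradient of a convex function whenever this gradient is $L$-Lipschitz (the Baillon–Haddad theorem [11]). Consider the squared version of (1.4):

$$\sum_k\delta_k(\bar x,a)^2<+\infty\quad\text{whenever }\bar x\in C\text{ and }-a\in N_C(\bar x).\tag{2.7}$$

**Proposition 2.4.** *Assume (1.6) and $\inf\lambda_k>0$, and suppose that $C$ contains a line.*

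(i) *If (2.7) fails, there are a gradient operator $A$ satisfying (1.2), with $S\neq\emptyset$, and a starting point for which $(x_k)$ is unbounded.*

(ii) *If moreover $\dim H<+\infty$ and $C$ is an affine subspace, then the algorithm is convergent for $\Psi$ if and only if (2.7) holds.*

*Proof.* Let $c+\mathbb Re\subset C$ with $\|e\|=1$. Since $x+se=\lim_{\tau\downarrow0}\big[(1-\tau)x+\tau(c+se/\tau)\big]$, convexity and lower semicontinuity show that $\Psi(x+se)=\Psi(x)$ for all $x$ and $s$. Also, every normal vector to $C$ is orthogonal to $e$.

(i) Let the series in (2.7) diverge for the pair $(\bar x,a)$. With $P$ the projection onto the closed unit ball, set

$$Ax=a-e+P\big(e+L(x-\bar x)\big).$$

The map $P$ is firmly nonexpansive and is the gradient of a convex function. So $A$ is a gradient satisfying (1.2). Since $A\bar x=a$, we have $\bar x\in S$.

Take $x_0=\bar x$, write $x_k=\bar x+s_ke+y_k$ with $y_k\perp e$, and put $u_k=Ax_{k-1}-a$. From $\|e+u_k\|\le1$ we get $-\langle u_k,e\rangle\ge\frac12\|u_k\|^2$. Since $f_k$ is invariant along $e$,

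$$s_k-s_{k-1}=-\lambda_k\langle u_k,e\rangle\ge\frac{\lambda_k}2\|u_k\|^2,\qquad\bar x+y_k=\operatorname{prox}_{f_k}(\bar x+y_{k-1}-\lambda_ku_k^\perp).$$

Here $u_k^\perp=Ly_{k-1}/\max\{1,\|e+L(x_{k-1}-\bar x)\|\}$ is the component of $u_k$ orthogonal to $e$. If $(x_k)$ were bounded, we would have $\sum\|u_k\|^2<+\infty$, and hence $\sum\|y_k\|^2<+\infty$. But nonexpansiveness gives $\delta_k(\bar x,a)\le\|y_k\|+\|y_{k-1}\|+\lambda_k\|u_k\|$, which contradicts the choice of $(\bar x,a)$.

(ii) Only sufficiency remains. Let $\bar x\in S$, and translate so that $\bar x=0$. Then $a\in V=C^\perp$, and $f_k$ is invariant along $C$. By compactness and convexity, there is $c_0>0$ with $\Psi(y)\ge c_0\|y\|$ for $y\in V$, $\|y\|\ge1$. So for large $k$ the function $f_k$ has a minimizer $y_k\in V$. It satisfies $\beta_k\Psi(y_k)\le\|a\|\|y_k\|$ and $\|y_k\|\le1$. By (1.9), $\omega_k(0,0)\le\frac12\|y_k\|^2$.

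Choose a finite set $F\subset V$ such that each $y\in V$ satisfies $\langle b,y\rangle\le-(\|a\|+1/\inf\lambda_k)\|y\|$ for some $b\in F$. Take such a $b$ for $y=y_k$. The function

$$\lambda_k\big(\beta_k\Psi+\langle b,\cdot\rangle\big)+\tfrac12\|\cdot\|^2$$

is at most $-\frac12\|y_k\|$ at $y_k$. Its minimizer has norm $\delta_k(0,b)$, so its minimum is at least $-\lambda_k\|b\|\delta_k(0,b)$. Thus

$$\|y_k\|\le\frac4L\max_{b\in F}\|b\|\,\delta_k(0,b).$$

By (2.7), $\sum\omega_k(0,0)<+\infty$, and Theorem 2.1 applies. □

For general $\Psi$, one cannot simply raise the terms of (1.4) to a power greater than one; see Remark 3.4.

## 3. Applications

### (1) Hierarchical Convex Minimization

When $A=\nabla\Phi$ with $\Phi$ convex and $\nabla\Phi$ $L$-Lipschitz, problem (1.1) consists in minimizing $\Phi$ over $\operatorname{argmin}\Psi$. The lower-level function is often *piecewise linear-quadratic*: its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Examples are least squares with polyhedral constraints, the lasso, and the Huber and hinge losses.

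**Corollary 3.1.** *Let $H=\mathbb R^N$, let $\Psi$ be piecewise linear-quadratic, and let the parameters be regular. If $\sum\lambda_k/\beta_k^2<+\infty$, then the algorithm is convergent for $\Psi$.*

*Proof.* Let $\bar x\in S$ and $p=-a$. We find $d$ with $\bar x+td\in\partial\Psi^*(tp)$ for all small $t>0$. The gap in (2.6) then vanishes, and Corollary 2.3 applies with $\alpha=1$.

The conjugate $\Psi^*$ is piecewise linear-quadratic, and so it has a subgradient at each point of its domain [12, Theorem 11.14 and Proposition 10.21]. Also $\Psi^*(0)=0$ and $\partial\Psi^*(0)=C$. In an open ball $U$ centered at $0$, the domain of $\Psi^*$ coincides with a finite union of polyhedral cones $K_i$, and

$$\Psi^*(u)=\langle b_i,u\rangle+\tfrac12\langle Q_iu,u\rangle\quad\text{on }K_i\cap U,$$

with $Q_i$ symmetric. The directional derivative $(\Psi^*)'(0;\cdot)$ equals $\langle b_i,\cdot\rangle$ on $K_i$ and $+\infty$ outside these cones. Being lower semicontinuous, it equals $\sigma_C$ [13, Theorem 23.2]. It therefore majorizes $\langle\bar x,\cdot\rangle$, with equality at $p$. In particular, $p\in\bigcup K_i$.

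Fix $t_0>0$ with $t_0p\in U$, take $y\in\partial\Psi^*(t_0p)$, and put $d=(y-\bar x)/t_0$. Let $0<t\le t_0$ and $h\in H$. Either $(\Psi^*)'(tp;h)=+\infty$, or some $K_i$ contains $p+sh$ for all small $s\ge0$. In the second case $\langle b_i,p+sh\rangle\ge\langle\bar x,p+sh\rangle$, with equality at $s=0$, so $\langle b_i,h\rangle\ge\langle\bar x,h\rangle$. Hence

$$(\Psi^*)'(tp;h)=\langle b_i+tQ_ip,h\rangle=\Big(1-\frac t{t_0}\Big)\langle b_i,h\rangle+\frac t{t_0}(\Psi^*)'(t_0p;h)\ge\langle\bar x+td,h\rangle.$$

As $h$ is arbitrary, $\bar x+td\in\partial\Psi^*(tp)$. □

Take $\beta_k=k^\gamma$. With a constant step, Corollary 3.1 allows $\gamma>1/2$, whereas (1.4) and (1.5) need $\gamma>1$ for a least squares penalty with $a\ne0$. With $\lambda_k=c/\beta_k$ and $0<c<2/L$, the iteration becomes

$$x_k=\operatorname{prox}_{c\Psi}\big(x_{k-1}-ck^{-\gamma}\nabla\Phi(x_{k-1})\big),$$

which is an instance of [7, Algorithm 1]. Its convergence is proved there for $1/2<\gamma\le1$ under quadratic growth of $\Psi$. For piecewise linear-quadratic $\Psi$ we obtain $1/3<\gamma\le1$. Both new thresholds are exact for this class, by the next theorem applied to a half-plane.

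### (2) Classical Penalization

Let $C\subset H$ be any nonempty closed convex set, and let $\Psi=\phi(\operatorname{dist}(\cdot,C))$, where $\phi:\mathbb R\to[0,+\infty]$ is convex, lower semicontinuous and vanishes exactly on $]-\infty,0]$. For $r>0$ and $t_0\ge0$, define the scalar sequence

$$t_k=\operatorname{prox}_{\lambda_k\beta_k\phi}(t_{k-1}+\lambda_kr),$$

and consider the condition

$$\sum_k\lambda_kt_{k-1}^2<+\infty\quad\text{for all }r>0\text{ and }t_0\ge0.\tag{3.1}$$

**Theorem 3.2.** *Assume (1.6).*

(i) *If (3.1) holds, the algorithm is convergent for $\Psi$.*

(ii) *Suppose that (3.1) fails and that some supporting hyperplane meets $C$ in more than one point. Then there are a convex function $\Phi$ with $L$-Lipschitz gradient, attaining its minimum over $C$, and a starting point, for which the iterates with $A=\nabla\Phi$ are bounded and do not converge weakly.*

(iii) *If $\Psi=\frac1q\operatorname{dist}(\cdot,C)^q$ with $q>1$ and the parameters are regular, then* (i) *and* (ii) *hold with (3.1) replaced by*

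$$\sum_k\lambda_k\beta_k^{-2/(q-1)}<+\infty.\tag{3.2}$$

*Proof.* We begin with two observations. First, if $c\in C$, $\nu\in N_C(c)$, $\|\nu\|=1$ and $y\ge0$, then

$$\operatorname{prox}_{\gamma\Psi}(c+y\nu)=c+\operatorname{prox}_{\gamma\phi}(y)\,\nu\quad\text{for all }\gamma>0.\tag{3.3}$$

Indeed, for $x\in H$ and $\zeta=\langle x-c,\nu\rangle$, we have $\operatorname{dist}(x,C)\ge\zeta^+$ and $\|x-c-y\nu\|\ge|\zeta-y|$. Both are equalities when $x=c+\zeta\nu$ with $\zeta\ge0$, and $\operatorname{prox}_{\gamma\phi}(y)\ge0$.

Second, $t_k\to0$. Given $\eta>0$, the subgradients of $\phi$ at points greater than $\eta$ are at least $\min\{1,\phi(\eta)/\eta\}>0$. So $0\le t_k\le\max\{\eta,t_{k-1}-\lambda_k\}$ for large $k$, and (1.6) gives $\limsup t_k\le\eta$.

(i) Let $\bar x\in S$. If $a=0$, then $\omega_k(\bar x,\bar x)=0$ by (1.8). Otherwise write $-a=r\nu$ with $r=\|a\|$, and take $z_k=\bar x+t_k\nu$. By (3.3), $z_k=\operatorname{prox}_{f_k}(z_{k-1})$, so $\omega_k(z_{k-1},z_k)=0$ by (1.8). Thus (2.1) follows from (3.1).

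(ii) Fix $r$ and $t_0$ for which the series in (3.1) diverges. Let $(\bar t_k)$ be the scalar sequence associated with $2r$ and $t_0$. After a translation, there are orthonormal vectors $e,\nu$ and a number $\rho>0$ such that $se\in C$ and $\nu\in N_C(se)$ for $|s|\le2\rho$. We construct $\Phi$ so that the iterates drift along $e$, in a direction which depends on the scale of their distance to $C$.

*The function $\Phi$.* Choose $\psi\in C^2(\mathbb R)$ with $|\psi|\le2$, $0<\psi'\le1$, $|\psi''|\le1$ and $\psi''=0$ on $[-\rho,\rho]$. A small multiple of $\int_0^s\exp\big(-((|u|-\rho)^+)^2\big)\,du$ will do. Let $\tau_j=6^{-j}\min\{1,\rho,r/L\}$ for $j\ge1$, and let $\theta_j\in\{-1,1\}$ be signs to be chosen later. For $(s,y)\in\mathbb R^2$, put

$$v_j=y-\tau_j\big(3+\theta_j\psi(s)\big),\qquad m_j=\min\{v_j^+,\tau_j\},$$

$$G(s,y)=\frac12\big((|s|-\rho)^+\big)^2+\sum_{j\ge1}\int_0^{v_j}\min\{u^+,\tau_j\}\,du.$$

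This series and the series of gradients converge locally uniformly. With $T=\sum_j\theta_j\tau_jm_j$, we have

$$\partial_sG=\operatorname{sign}(s)(|s|-\rho)^+-\psi'(s)T,\qquad\partial_yG=\sum_jm_j\in[0,r/L],\qquad|T|\le\min\{1/35,\rho\}.$$

Each partial sum defining $G$ has a Lipschitz gradient. Almost everywhere, its Hessian is the quadratic form

$$(\xi,\zeta)\mapsto\big(\mathbf 1_{|s|>\rho}-\psi''(s)T\big)\xi^2+\sum_j\mathbf 1_{0<v_j<\tau_j}\big(\zeta-\theta_j\tau_j\psi'(s)\xi\big)^2,$$

where the sum and $T$ are truncated accordingly. The condition $0<v_j<\tau_j$ forces $\tau_j<y<6\tau_j$, so at most one term of the sum is nonzero. The form therefore lies between $0$ and $2(\xi^2+\zeta^2)$. Hence $G$ is convex and $\nabla G$ is $2$-Lipschitz. Define

$$\Phi(x)=-2r\langle x,\nu\rangle+\frac L2G\big(\langle x,e\rangle,\langle x,\nu\rangle\big).$$

Since $\nabla G(0,0)=0$, we have $-\nabla\Phi(0)=2r\nu\in N_C(0)$. So $0$ minimizes $\Phi$ over $C$.

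*The iterates.* Take $x_0=t_0\nu$ and put $\mu_k=\lambda_kL/2\le1$. We claim that, whatever the signs, $x_k=s_ke+y_k\nu$ with

$$s_k=s_{k-1}-\mu_k\partial_sG(s_{k-1},y_{k-1}),\qquad|s_k|\le2\rho,\qquad t_k\le y_k\le\bar t_k.\tag{3.4}$$

Argue by induction. The map $s\mapsto s-\mu_k\operatorname{sign}(s)(|s|-\rho)^+$ is odd and nondecreasing, so its modulus on $[-2\rho,2\rho]$ is at most $2\rho-\mu_k\rho$. As $|\psi'T|\le\rho$, the gradient step keeps the $e$-coordinate in $[-2\rho,2\rho]$. It increases the $\nu$-coordinate by an amount between $\lambda_kr$ and $2\lambda_kr$. Formula (3.3) and the monotonicity of the scalar proximal map then give (3.4). In particular, $(x_k)$ is bounded.

*The signs.* We select integers $1=j_1<j_2<\cdots$ and finite intervals of indices $W_i\subset[i,+\infty[$. Given $j_i$, use $\bar t_k\to0$ and the divergence of the series in (3.1) to choose $W_i$ with

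$$\bar t_{k-1}\le\tau_{j_i}\ \text{ for }k\in W_i,\qquad\sum_{k\in W_i}\mu_kt_{k-1}^2\ge i.$$

Then choose $j_{i+1}>j_i$ with $\tau_{j_{i+1}}^2\sum_{k\in W_i}\mu_k\le1$, and set $\theta_j=(-1)^i$ for $j_i\le j<j_{i+1}$.

Let $k\in W_i$, and evaluate $m_j$ and $T$ at $(s_{k-1},y_{k-1})$. Since $y_{k-1}\le\tau_{j_i}$, we have $m_j=0$ for $j<j_i$. If $y_{k-1}>0$, there is $j$ with $6\tau_j\le y_{k-1}<36\tau_j$, and for this index $m_j=\tau_j$. In all cases, therefore,

$$(-1)^iT\ge\sum_j\tau_jm_j-2\sum_{j\ge j_{i+1}}\tau_j^2\ge\frac{t_{k-1}^2}{36^2}-3\tau_{j_{i+1}}^2.\tag{3.5}$$

Suppose that $(x_k)$ converges weakly. Then $(s_k)$ converges, so either $s_k\le\rho$ for all large $k$, or $s_k\ge-\rho$ for all large $k$. Take $i$ large, even in the first case and odd in the second. Then $(-1)^i\operatorname{sign}(s_{k-1})(|s_{k-1}|-\rho)^+\le0$ for $k\in W_i$. With $\kappa=\min_{[-2\rho,2\rho]}\psi'>0$, relations (3.4) and (3.5) give

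$$4\rho\ge(-1)^i\sum_{k\in W_i}(s_k-s_{k-1})\ge\frac{\kappa\,i}{36^2}-3.$$

This is impossible for large $i$.

(iii) Assume (3.2), let $\bar x\in S$, and write $-a=r\nu$ as in (i), the case $a=0$ being already settled. At $y_k=\bar x+(r/\beta_k)^{1/(q-1)}\nu$ we have $\nabla\Psi(y_k)=-a/\beta_k$. So Corollary 2.3 applies with $\theta=1/(q-1)$.

If (3.2) fails, we show that (3.1) fails for $r=1$ and $t_0=b_1$, where $b_k=\beta_k^{-1/(q-1)}$. The recursion reads

$$t_k+\lambda_k\beta_kt_k^{q-1}=t_{k-1}+\lambda_k.$$

If $\inf\lambda_k>0$, then $t_k\to0$ implies $t_k/b_k\to1$. If $(\beta_k)$ is nondecreasing, then $t_{k-1}\ge b_k$ implies $t_k\ge b_k\ge b_{k+1}$, so $t_{k-1}\ge b_k$ for all $k$. In both cases $\sum\lambda_kt_{k-1}^2=+\infty$. □

For $q=2$, algorithm (1.3) is the relaxed projection-gradient method considered in [1, Section 3], and (3.2) reads $\sum\lambda_k/\beta_k^2<+\infty$.

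### (3) Smooth Inequality Constraints

Let $g_1,\dots,g_m:H\to\mathbb R$ be convex and continuous, let $C=\{x:g_i(x)\le0\text{ for all }i\}$ be nonempty, and take $\Psi=\frac12\sum_i(g_i^+)^2$. The proof below rests on the classical first-order expansion of the quadratic penalty path (see [14]).

**Corollary 3.3.** *Assume (1.2), $S\neq\emptyset$ and regular parameters, and let $0<\alpha\le1$. Suppose that near each $\bar x\in S$ the functions $g_i$ have $\alpha$-Hölder gradients. Suppose also that $-a$ is a nonnegative combination of the gradients $\nabla g_i(\bar x)$ of the active constraints, as happens under Slater's condition. If*

$$\sum_k\lambda_k\beta_k^{-1-\alpha}<+\infty,$$

*then $(x_k)$ converges weakly to a solution of (1.1).*

*Proof.* Let $I$ be the set of active indices at $\bar x$. Let $\mu\in\mathbb R_+^I$ have least norm subject to $\sum_{i\in I}\mu_i\nabla g_i(\bar x)=-a$. The optimality conditions of this finite-dimensional quadratic program provide $d\in H$ with $\mu_i=\langle\nabla g_i(\bar x),d\rangle^+$ for $i\in I$. In particular, $\langle-a,d\rangle=\|\mu\|^2$. For $x\in H$ and $t>0$, convexity gives

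$$\langle-ta,x-\bar x\rangle\le t\sum_{i\in I}\mu_ig_i(x)\le\Psi(x)+\frac{t^2}2\|\mu\|^2.$$

Hence $\Psi^*(-ta)+t\langle a,\bar x\rangle\le\frac{t^2}2\|\mu\|^2$.

On the other hand, $g_i(\bar x+td)^+=t\mu_i+O(t^{1+\alpha})$ for $i\in I$, while the other constraints remain inactive for small $t$. So $\Psi(\bar x+td)=\frac{t^2}2\|\mu\|^2+O(t^{2+\alpha})$. Adding the two estimates, we obtain

$$0\le\Gamma(\bar x+td,-ta)\le t^2\|\mu\|^2+t^2\langle a,d\rangle+O(t^{2+\alpha})=O(t^{2+\alpha}).$$

This is (2.6). □

*Remark 3.4.* The exponent $1+\alpha$ is exact for every $\alpha\in\,]0,1]$. In $\mathbb R^2$, take a constant step $\lambda$, a single constraint $g$, and $A=\nabla\Phi$, where

$$g(s,y)=y-s+\big(|s|^{1+\alpha}+|y|^{1+\alpha}\big)^{1/(1+\alpha)},\qquad\Phi(s,y)=-y+\frac L2\big((1-s)^+\big)^2.$$

Slater's condition holds at $(1,-1)$, and $S=[1,+\infty[\,\times\{0\}$. Near a point of $S$, the gradient of $g$ is $\alpha$-Hölder, and as $y\to0$,

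$$g=y+O(|y|^{1+\alpha}),\qquad\partial_yg\to1,\qquad-\partial_sg\sim\frac\alpha{1+\alpha}\Big|\frac ys\Big|^{1+\alpha}.$$

Suppose that $x_k=(s_k,y_k)$ converges to a solution. Then (1.3) gives $\beta_kg(x_k)^+\nabla g(x_k)\to(0,1)$, so $\beta_kg(x_k)\to1$ and $\beta_ky_k\to1$. The first coordinate of (1.3) then yields $s_k-s_{k-1}\ge c\beta_k^{-1-\alpha}$ for some $c>0$ and all large $k$. Hence $\sum\beta_k^{-1-\alpha}<+\infty$.

The same computation applies to the points $\operatorname{prox}_{\lambda\beta_k\Psi}(\bar x-\lambda a)$, which converge to $P_C(\bar x-\lambda a)=\bar x$ for $\bar x\in S$. It shows that $\delta_k(\bar x,a)=O(1/\beta_k)$. Given $q>1$, choose $\alpha\in\,]0,1]$ with $1+\alpha<q$, and let $\beta_k=k^{1/(1+\alpha)}$. Then $\sum\delta_k(\bar x,a)^q<+\infty$ for all $\bar x\in S$, yet no sequence of iterates converges to a solution. This is why Theorem 2.1 is stated in terms of $\omega_k$.

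## 4. Conclusion

For inverse strongly monotone operators, the penalization-gradient algorithm converges weakly under condition (2.1), which is strictly weaker than the conditions of Moudafi–Al-Shemas and Attouch–Czarnecki. The resulting criteria are necessary and sufficient in two settings. One is that of convex functions of the distance to a set having a flat boundary piece in a supporting hyperplane. The other is that of arbitrary penalties of an affine subspace of positive dimension in a finite-dimensional space, with steps bounded away from zero. For a general penalty function, we have proved only that (2.1) is sufficient.
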